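# Polylogarithmic Regret for Demand Response without a Model of the Users

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a utility that buys demand response in $m$ products, such as hours or network nodes, over $T$ time slots. It cannot negotiate with its users and reads only their noisy aggregate response. Users are price takers with bounded responses and fixed costs, which may be nonconvex, discrete and coupled across products. The utility has a known smooth convex imbalance penalty, the noise is sub-Gaussian, and the population can be split in prescribed shares among several price vectors. For a fixed target, we give an algorithm whose regret against the full-information optimum is $O(m^{12}\log^5(mT))$. It uses $O(m^2\log(mT))$ price vectors per slot. For time-varying targets, the regret is at most a facility location cost of the target sequence, times a polynomial in $m$ and $\log T$. With a quadratic penalty and standard Gaussian noise, this is optimal for every target sequence up to such a factor. If the split is made by random assignment of $N$ indivisible users, the upper bounds increase by $T/(2N)$.

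## I. Introduction

A utility running a demand response program must commit to prices before it sees the response. Li, Wang and Zhang [1] formulated the resulting learning problem. The utility has a target in each slot, pays a quadratic penalty for missing it, and minimizes this penalty plus the users' private costs. For one product, quadratic user costs and randomly varying targets, they argued that iterated least squares has logarithmic regret. Replacing negotiation by learning would then cost very little.

That argument rests on the aggregate response being a line with two unknown coefficients. Real loads switch on and off, saturate, and move consumption between hours, so their response is a discontinuous map in many dimensions. We ask whether the conclusion of [1] depends on having such a model.

A single price is not enough, because a target inside a jump of the response cannot be met. We therefore let the utility offer different prices to different shares of the population, a form of the selective calling raised at the end of [1].

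Learning remains difficult. A subgradient method converges on average, but its individual iterates can have a large imbalance. A cutting-plane method needs accurate responses at poor prices, and each accurate measurement takes many costly slots. A grid of prices has size exponential in $m$. We show that regret polynomial in $m$ and $\log T$ is nevertheless attainable for a fixed target, with no structure on the costs.

### A. Literature Review

Negotiation-based pricing is developed in [2]. Online pricing with affine responses is studied in [1], [3]–[5]. Logarithmic cost for a fixed scalar target and a regular response goes back to Lai and Robbins [6].

Three works are closest to ours.

- Jalota, Sun and Azizan [7] treat one good with strongly convex costs and exact observations. They obtain constant regret for fixed demand and $O(\sqrt T)$ for varying demand. They also show that, without strong convexity, posted prices cannot make all of their regret measures sublinear.
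- Roth, Slivkins, Ullman and Wu [8] maximize unobserved welfare over many goods, subject to a constraint on expected demand. They allow strongly concave or unit-demand buyers, and randomize prices for the latter. Their regret is a positive power of $T$.
- Brégère, Gaillard, Goude and Stoltz [9] split a population among a fixed finite list of tariffs to track a target. Their model is parametric and their loss omits user costs. They obtain $\tilde O(T^{2/3})$, and faster rates under stronger assumptions.

More recently, [10] treats saturating devices and finds approximate stationary points, and [11] learns contextual day-ahead prices in a mean-field model. We know of no earlier polylogarithmic regret bound for general user costs in several dimensions.

Our method borrows from several sources. Making cuts in a space of affine maps, and querying a zero of the current map, comes from the ellipsoid-against-hope method [12] and its extensions to linear deviations and variational inequalities [13], [14]. Those algorithms assume accurate evaluations at no cost. We also use the confidence sets and determinant argument of [15], Grünbaum's inequality [16], and Meyerson's facility location rule [17].

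### B. Contribution of this paper

- For a fixed target, we prove regret polynomial in $m$ and $\log T$ in the split-population model, with arbitrary costs on bounded response sets.
- We show that a cutting-plane method tolerates *relative* measurement errors on mixtures of prices. A calibration procedure achieves such errors at polylogarithmic total cost. These are the main new ingredients.
- For a quadratic penalty and standard Gaussian noise, we determine the minimax regret of every target sequence up to a polynomial in $m$ and $\log T$.

Section II gives the model and results. Section III characterizes the offline optimum, and Section IV presents the algorithm. Section V gives examples and Section VI concludes. The remaining proofs are in the Appendix.

## II. Model and Problem Formulation

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\Delta_k$ for the probability simplex in $\mathbb R^k$. Let $L=\log(2mT)$. Constants in $O(\cdot)$ are absolute.

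### A. Utility Cost Model

At the start of slot $t$, the utility learns a per-capita target $d_t\in\mathbb R^m$ with $|d_t|\le1$. The target sequence is fixed in advance. The capacity factor of [1] is taken as given and absorbed into $d_t$.

A mean imbalance $e$ costs $P(e)$ in expectation. We assume:

**(A1)** $P$ is known and convex, $\nabla P$ is 1-Lipschitz, and $|\nabla P(e)|\le2$ for $|e|\le2$. For each $\lambda$ there is a point $e(\lambda)$ with $\nabla P(e(\lambda))=-\lambda$ and $|e(\lambda)|\le2|\lambda|+4$.

The quadratic penalty $\frac12|e|^2$ satisfies (A1) with $e(\lambda)=-\lambda$.

For any convex penalty with a Lipschitz gradient, (A1) is only a normalization. Rescale all costs so that $\nabla P$ is $\frac12$-Lipschitz and $|\nabla P(0)|\le1$, which rescales the regret by the same factor. Then add $\frac14(|e|-2)_+^2$, which vanishes at every attainable mean imbalance. Now $\nabla P(e)\cdot e/|e|\ge|e|/2-2$. Hence $P(e)+\lambda\cdot e$ has a minimizer, and it obeys the required bound.

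### B. User Model

There are $N$ equally large classes of small users.

**(A2)** Class $i$ has a nonempty compact response set $X_i$ in the unit ball of $\mathbb R^m$, and a lower semicontinuous cost $u_i:X_i\to\mathbb R$. At price $\lambda\in\mathbb R^m$ it chooses
$$x_i(\lambda)\in\arg\min_{x\in X_i}\{u_i(x)-\lambda\cdot x\},$$
with fixed tie-breaking.

The utility knows none of these objects. Put
$$S(\lambda)=\frac1N\sum_i x_i(\lambda),\qquad U(\lambda)=\frac1N\sum_i u_i(x_i(\lambda)).$$

A *menu* $\mu$ consists of finitely many prices $\lambda_j$ and shares $p_j\ge0$ summing to one. A share $p_j$ of every class is assigned the price $\lambda_j$. Users do not choose among the prices, and prices may have either sign. For a function $f$ of the price, write $f(\mu)=\sum_jp_jf(\lambda_j)$.

After posting $\mu_t$, the utility observes only $S(\mu_t)+\epsilon_t$.

**(A3)** Conditionally on everything preceding this reading, $\mathbb E\,e^{a\cdot\epsilon_t}\le e^{|a|^2/2}$ for all $a\in\mathbb R^m$.

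### C. Problem Formulation

The cost of a menu is
$$C(\mu,d)=U(\mu)+P(S(\mu)-d).$$
The benchmark knows all costs and controls the users directly:
$$C^*(d)=\inf_{\pi_1,\dots,\pi_N}\Big\{\frac1N\sum_i\mathbb E_{\pi_i}u_i(x)+P\Big(\frac1N\sum_i\mathbb E_{\pi_i}x-d\Big)\Big\}.$$
Here $\pi_i$ ranges over finitely supported distributions on $X_i$. No negotiation can do better.

### D. Online Algorithm and Regret

An online algorithm chooses $\mu_t$ from $d_1,\dots,d_t$ and its past readings. It may randomize, and it knows $m$, $T$ and $P$. Its regret is
$$R=\mathbb E\sum_{t=1}^T\big(C(\mu_t,d_t)-C^*(d_t)\big).$$

### E. Summary of main results

Define the facility location cost of the targets by
$$\Phi=\min_{\mathcal C}\Big\{\#\mathcal C+\sum_{t=1}^T\operatorname{dist}(d_t,\mathcal C)^2\Big\},$$
where $\mathcal C$ ranges over nonempty finite subsets of the unit ball.

**Theorem 1.** *Under (A1)–(A3), one online algorithm, using $O(m^2L)$ prices per menu, has the following guarantees for every population and target sequence.*

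*(a) If the targets take at most $K$ distinct values, then $R=O(Km^{12}L^5)$.*

*(b) In general, $R=O(m^{12}L^6\,\Phi)$.*

**Theorem 2.** *Let $P(e)=\frac12|e|^2$, and let the $\epsilon_t$ be independent standard Gaussian vectors. Fix any target sequence and any algorithm, even one that knows the sequence in advance. There is a population with one class and a strongly convex cost for which*
$$R\ge\frac{c_0\,\Phi}{m^5L},$$
*where $c_0>0$ is an absolute constant.*

Exact shares idealize a large population. The next result accounts for the error of that idealization.

**Corollary 1.** *Assume (A1)–(A3). Suppose each class is a single user, who independently draws a price from $\mu_t$ in each slot. Charge the users' realized costs and the penalty $P$ at their realized average response. Then the bounds of Theorem 1 hold with an added term $T/(2N)$.*

*If every $X_i$ is convex and every $u_i$ is $b$-strongly convex, they also hold with no added term, multiplied by $1+1/(bN)$.*

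## III. Offline Optimal Solution

Fix a reference target $d^\circ$ with $|d^\circ|\le1$, and let
$$F(\lambda)=\lambda\cdot S(\lambda)-U(\lambda)=\frac1N\sum_i\max_{x\in X_i}\{\lambda\cdot x-u_i(x)\}.$$
This function is convex and 1-Lipschitz, and $S(\lambda)\in\partial F(\lambda)$. Its convex conjugate $F^*$ has domain in the unit ball.

Let $Q^*$ minimize $F^*(Q)+P(Q-d^\circ)$, and set
$$e^*=Q^*-d^\circ,\qquad\lambda^*=-\nabla P(e^*).$$
Optimality gives $Q^*\in\partial F(\lambda^*)$, and (A1) gives $|\lambda^*|\le2$. Define
$$W(\lambda)=U(\lambda)-\lambda^*\cdot S(\lambda)+F(\lambda^*),\qquad D(e)=P(e)-P(e^*)+\lambda^*\cdot(e-e^*).$$
Both are nonnegative.

Consider any allocation with average user cost $U'$ and mean response $Q'$. For any target $d$,
$$U'+P(Q'-d)=\big[U'-\lambda^*\cdot Q'+F(\lambda^*)\big]+D(Q'-d)+\kappa(d),$$
where $\kappa(d)=P(e^*)-F(\lambda^*)+\lambda^*\cdot(d+e^*)$. The bracket is nonnegative by the definition of $F$. Hence $C^*(d)\ge\kappa(d)$, and
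$$C(\mu,d)-C^*(d)\le W(\mu)+D(S(\mu)-d).\tag{1}$$

If $F$ is differentiable and $d=d^\circ$, the single price $\lambda^*$ makes the right side zero. In that case $C^*(d)=\kappa(d)$, and (1) is an equality for every $\mu$.

## IV. Online Strategy and Regret Analysis

### A. Regret formulation

Define the excess response $g$, its alignment $c$ with the price error, and a surrogate loss $\ell$:
$$g(\lambda)=S(\lambda)-d^\circ-e(\lambda),\qquad c(\lambda)=g(\lambda)\cdot(\lambda-\lambda^*),\qquad\ell(\mu)=c(\mu)+|g(\mu)|^2.$$
Subtracting known terms from a reading gives $g(\mu_t)+\epsilon_t$. Also, $|g(\lambda)|\le70$ when $|\lambda|\le32$.

**Lemma 1.** *We have $c(\lambda)\ge|\lambda-\lambda^*|^2$. For every menu $\mu$ and target $d$,*
$$C(\mu,d)-C^*(d)\le2\ell(\mu)+2|d-d^\circ|^2.$$

It therefore suffices to solve a root-finding problem, in which $g$ need not be continuous or a gradient.

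**Theorem 3.** *Suppose that for all $|\lambda|\le32$,*
$$|g(\lambda)|\le70,\qquad c(\lambda)=g(\lambda)\cdot(\lambda-\lambda^*)\ge|\lambda-\lambda^*|^2,$$
*where $|\lambda^*|\le2$. Suppose that posting $\mu_t$ returns $g(\mu_t)+\epsilon_t$, where conditionally $\mathbb E\,e^{a\cdot\epsilon_t}\le e^{|a|^2}$ for all $a$. Then Algorithm 1 below uses $O(m^2L)$ prices per menu and satisfies*
$$\mathbb E\sum_{t=1}^T\ell(\mu_t)=O(m^{12}L^5).$$

### B. Online learning procedure

The algorithm works in stages $\nu=0,\dots,J$. Its parameters are
$$n=m(m+1),\qquad\delta=\frac1{1280\,mn},\qquad J=\lceil\tfrac12\log_2T\rceil,$$
$$r_\nu=16\cdot2^{-\nu},\qquad\eta_\nu=\frac{r_\nu}{1024\sqrt{m+1}},\qquad\bar k=\lfloor4n\log(400/\eta_J)\rfloor+1,$$
$$\beta=70\sqrt{\bar k}+\sqrt{m\big(2\bar k\log(1+T)+4\log(m(J+1)T)\big)}.$$
Thus $\bar k=O(m^2L)$ and $\beta^2=O(m^3L^2)$.

Within a stage we write $r$ and $\eta$ without subscripts. The stage has a center $\bar\lambda$ and a growing list of prices
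$$\lambda_j=\bar\lambda+rz_j,\qquad|z_j|\le1,\qquad j=1,\dots,k.$$
A menu on this list is identified with its shares $w\in\Delta_k$. Let $G$ have columns $g_j=g(\lambda_j)$, and let $\tilde z_j=(z_j,1)\in\mathbb R^{m+1}$. Define
$$M_j=g_j\tilde z_j^\top,\qquad M(w)=\sum_jw_jM_j.$$
Column $a$ of $M(w)$ is $Gw^{(a)}$, where $w^{(a)}_j=w_j\tilde z_{j,a}$. In particular, the last column is $Gw$. A hat denotes the same objects computed from an estimate $\hat G$.

A stage seeks a menu $w$ with $M(w)$ small. It makes cuts in the $n$-dimensional space of matrices $y=[A,v]\in\mathbb R^{m\times(m+1)}$, viewed as affine maps $z\mapsto y\tilde z=Az+v$. Note that
$$\langle M_j,y\rangle=g_j\cdot(y\tilde z_j).$$

Let $\mathcal D$ be the ball of radius $\frac12$ about $y^\circ=[I,0]$. Every $y\in\mathcal D$ has a unique *root* $-A^{-1}v$, and its norm is at most one. Put
$$\mathcal K_k=\{y\in\mathcal D:\langle M_j,y\rangle\ge0\text{ for all }j\le k\},$$
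and define $\hat{\mathcal K}_k$ in the same way from the $\hat M_j$.

**Algorithm 1 (pricing).** Start with $\bar\lambda=0$. Begin each stage with an empty list, no data, and $z_1=0$. For $k=1,2,\dots$:

1. Add $\lambda_k$ to the list and run Algorithm 2, which updates all of $\hat G$.
2. If some $w\in\Delta_k$ has $|\hat M(w)|\le2\eta$, end the stage. The next center is $\sum_jw_j\lambda_j$.
3. Otherwise, let $z_{k+1}$ be the root of the centroid of $\hat{\mathcal K}_k$.

After stage $J$, post its final menu in all remaining slots. If step 3 is reached with $k=\bar k$ or with $\operatorname{vol}\hat{\mathcal K}_k=0$, give up and post the price $0$ from then on. The run stops when the slots are exhausted.

### C. Iterative linear regression

Let $p_t$ and $o_t=Gp_t+\epsilon_t$ be the menus and observations of the current stage. Earlier menus are padded with zeros when the list grows. Put
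$$V=I+\sum_tp_tp_t^\top,\qquad\hat G=\Big(\sum_to_tp_t^\top\Big)V^{-1},\qquad\|s\|=\sqrt{s^\top V^{-1}s}.$$
Call $(s,w)$ a *test pair* if $w\in\Delta_k$ and $|s_j|\le w_j$ for every $j$.

**Algorithm 2 (calibration).** While some test pair satisfies
$$\beta\|s\|>\delta\big(|\hat Gs|+|\hat M(w)|+\eta\big),\tag{2}$$
do the following.

1. Among $s,w^{(1)},\dots,w^{(m+1)}$, let $v$ maximize $\|v\|$.
2. Of the two vectors $2w\pm v$, take the one with larger $\|\cdot\|$. Normalize it to a menu $p$.
3. Post $p$ for one slot, then update $V$ and $\hat G$.

All choices follow fixed measurable rules.

*Sketch of proof of Theorem 3.* Calibration posts a menu only when its loss is comparable to its squared estimation uncertainty. The total loss is therefore bounded by a log-determinant.

Calibration leaves only relative errors, so the thin bodies $\mathcal K_k$ and $\hat{\mathcal K}_k$ may be disjoint. We show that they nearly coincide after a map $y\mapsto B^\top y$, for some unknown invertible $B$. Such a map does not change roots. Each new price thus removes a quarter of the true body, and a stage needs only $O(m^2L)$ prices. Appendices B–D give the full proof.

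## V. Examples

**One price does not suffice.** Take $m=1$, $X_i=\{-1,1\}$, $u_i=0$, $d_t=0$ and the quadratic penalty. Every single price costs $\frac12$ per slot, whereas an even split between the prices $\pm1$ costs nothing. With an odd number $N$ of indivisible users, every allocation costs at least $1/(2N^2)$. Some term linear in $T$ is therefore necessary in Corollary 1.

**Nonsmooth grid costs.** Suppose the realized imbalance $e+\epsilon$, with $\epsilon\sim\mathcal N(0,\sigma^2I)$ and $0<\sigma\le1$, is charged a convex $\Lambda$-Lipschitz cost $P_0$. Absolute imbalance, peak load and line overload charges are of this kind. The expected penalty $P(e)=\mathbb EP_0(e+\epsilon)$ has a $(\Lambda/\sigma)$-Lipschitz gradient. Theorem 1 then applies after rescaling, with an extra factor $O(\Lambda/\sigma)$.

**Varying targets.** If the targets lie in a $k$-dimensional affine subspace, covering them at radius $3T^{-1/(k+2)}$ gives $\Phi=O(T^{k/(k+2)})$. For equally spaced targets on a unit segment, $\Phi$ has order $T^{1/3}$. In [1], variation of the target supplies useful exploration. Without a parametric model, Theorem 2 shows that it is the source of polynomial regret.

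## VI. Conclusion

For a large population that can be split among prices, polylogarithmic regret at a fixed target requires no model of the users' costs. With a quadratic penalty and standard Gaussian noise, the cost of varying targets is $\Phi$, up to factors polynomial in $m$ and $\log T$.

The exponents are large and have not been optimized, so the bounds are informative only for long horizons. We make no claim about running time. It remains open whether the term $T/N$ for indivisible users can be reduced to order $T/N^2$, up to the same factors, using only an aggregate meter.

## Appendix

### A. Proof of Lemma 1

Write $c=c'+c''$, where
$$c'(\lambda)=(S(\lambda)-Q^*)\cdot(\lambda-\lambda^*),\qquad c''(\lambda)=(e^*-e(\lambda))\cdot(\lambda-\lambda^*).$$
Since $Q^*\in\partial F(\lambda^*)$,
$$0\le W(\lambda)=F(\lambda^*)-F(\lambda)+S(\lambda)\cdot(\lambda-\lambda^*)\le c'(\lambda).$$

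Next, $\lambda-\lambda^*=\nabla P(e^*)-\nabla P(e(\lambda))$. Cocoercivity of the 1-Lipschitz gradient $\nabla P$ gives $c''(\lambda)\ge|\lambda-\lambda^*|^2$. This proves the first claim.

Convexity of $D$ and $D(e^*)=0$ give
$$D(e(\lambda))\le\nabla D(e(\lambda))\cdot(e(\lambda)-e^*)=c''(\lambda).$$
Since $D\ge0$ has a 1-Lipschitz gradient, $|\nabla D|^2\le2D$. Hence $D(a+v)\le2D(a)+|v|^2$ for all $a,v$.

Take $a=e(\mu)$ and $v=g(\mu)+d^\circ-d$. By Jensen's inequality,
$$D(S(\mu)-d)\le2c''(\mu)+2|g(\mu)|^2+2|d-d^\circ|^2.$$
Substituting in (1) proves the second claim. ∎

### B. Calibration

All prices have norm at most $\sum_\nu r_\nu<32$. Thus $|g_j|\le70$ and $|M_j|\le100$. Write $E=\hat G-G$.

We use Theorem 1 of [15]. Let $p_t$ be predictable vectors, let $\xi_t$ be conditionally sub-Gaussian scalars with variance proxy $\sigma^2$, and let $V=I+\sum p_tp_t^\top$. With probability at least $1-\alpha$, at all times,
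$$\Big\|\sum_t\xi_tp_t\Big\|^2\le\sigma^2\big(\log\det V+2\log(1/\alpha)\big).$$

Apply this to each stage and each noise coordinate, with $\sigma^2=2$ and $\alpha=1/(m(J+1)T)$. Pad menus to length $\bar k$, and use the zero vector outside the stage. We have
$$\det V\le(1+T)^{\bar k},\qquad E=\Big(\sum_t\epsilon_tp_t^\top-G\Big)V^{-1},\qquad|GV^{-1/2}|\le70\sqrt{\bar k}.$$
By Cauchy–Schwarz, with probability at least $1-1/T$,
$$|Es|\le\beta\|s\|\quad\text{for all }s,\text{ at all times, in all stages}.\tag{3}$$

Assume (3), and consider a stage whose center satisfies
$$|\bar\lambda-\lambda^*|\le r/8.\tag{4}$$
Put $y^*=[I,-(\lambda^*-\bar\lambda)/r]$. Then $|y^*-y^\circ|\le\frac18$ and $\langle M_j,y^*\rangle=c(\lambda_j)/r\ge0$. Consequently $y^*\in\mathcal K_k$ for every $k$. Since $|y^*|^2\le m+1$,
$$c(w)=r\langle M(w),y^*\rangle\le r\sqrt{m+1}\,|M(w)|=1024(m+1)\,\eta\,|M(w)|.\tag{5}$$

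**Lemma 2.** *Under (3) and (4), the total loss $\ell$ of the slots in the stage is $O(m^{12}L^4)$.*

*Proof.* Consider one iteration of Algorithm 2, and put $\Gamma=\beta\|v\|/\delta$. By (2),
$$|\hat Gs|+|\hat M(w)|+\eta<\Gamma.$$
By (3) and the choice of $v$, each of $|Es|,|Ew^{(1)}|,\dots,|Ew^{(m+1)}|$ is at most $\delta\Gamma$. Since $(1+\sqrt{m+1})\delta\le1$,
$$|Gs|+|M(w)|\le2\Gamma,\qquad\eta\le\Gamma.$$

Coordinatewise, $w\le2w\pm v\le3w$. The normalizing constant thus lies in $[1,3]$, and $p\le3w$. The triangle inequality and the choice of sign give $\|p\|\ge\|v\|/3$.

The vector $Gv$ is either $Gs$ or a column of $M(w)$. Hence
$$|Gp|\le2|Gw|+|Gv|\le6\Gamma.$$
Since $c\ge0$, (5) gives $c(p)\le3c(w)=O(m\Gamma^2)$. Therefore
$$\ell(p)=O\big(m\beta^2\delta^{-2}\|p\|^2\big).$$

Posting $p$ multiplies $\det V$ by $1+\|p\|^2$, and adding a price leaves $\det V$ unchanged. Since $\|p\|\le1$, summing over the stage gives $\sum\|p\|^2\le2\bar k\log(1+T)$. The total loss is
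$$O(m\cdot m^3L^2\cdot m^6\cdot m^2L^2)=O(m^{12}L^4).\qquad∎$$

**Lemma 3.** *Assume (3), and suppose Algorithm 2 has finished.*

*(a) If $w\in\Delta_k$ and $|\hat M(w)|\le2\eta$, then $|M(w)|\le3\eta$.*

*(b) If there is no such $w$, then $|M(w)|\ge\eta$ on $\Delta_k$, and every test pair satisfies*
$$|Es|\le4\delta\big(|Gs|+|M(w)|\big).\tag{6}$$

*Proof.* Since (2) fails for every test pair, (3) gives
$$|Es|\le\delta\big(|\hat Gs|+|\hat M(w)|+\eta\big).\tag{7}$$
Apply this with $s=w^{(a)}$ for each $a$. As $|\hat Gw^{(a)}|\le|\hat M(w)|$ and $\delta\sqrt{m+1}\le\frac16$,
$$|\hat M(w)-M(w)|\le\tfrac13|\hat M(w)|+\tfrac16\eta.$$
This proves (a).

In case (b), it gives $|M(w)|\ge\frac12|\hat M(w)|\ge\eta$. Then (7) yields $|Es|\le\delta(|Gs|+|Es|+3|M(w)|)$, which implies (6). ∎

### C. Cuts under relative errors

Grünbaum's inequality [16] states that a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume.

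**Lemma 4.** *Suppose that (6) holds for all test pairs and that $\operatorname{vol}\mathcal K_k>0$. Suppose also that $\mathcal K_k$ contains a point $y^*$ with $|y^*-y^\circ|\le\frac18$. Then $\operatorname{vol}\hat{\mathcal K}_k>0$. If $z$ is the root of the centroid of $\hat{\mathcal K}_k$, then for every nonzero $f\in\mathbb R^m$,*
$$\operatorname{vol}\{y\in\mathcal K_k:f\cdot(y\tilde z)\ge0\}\le\tfrac34\operatorname{vol}\mathcal K_k.$$

*Proof.* Drop the subscript $k$. Put $\theta=1/(20n)$ and $\gamma=4\delta=\theta/(16m)$.

*Step 1: the errors are nearly one linear map.* Fix a coordinate $a\le m$, and consider
$$(Es)_a-\alpha\cdot Gs-\langle\xi,M(w)\rangle.$$
Here $(s,w)$ ranges over test pairs, $\alpha\in\mathbb R^m$ has $|\alpha|\le\gamma$, and $\xi\in\mathbb R^{m\times(m+1)}$ has $|\xi|\le\gamma$. The expression is affine in $(s,w)$ and affine in $(\alpha,\xi)$, and both domains are compact and convex.

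By (6), its minimum over $(\alpha,\xi)$ is nonpositive for each test pair. The minimax theorem gives one choice $(\alpha_a,\xi_a)$ that makes it nonpositive for all test pairs. Taking $w$ to be the $j$th unit vector and $s=\pm w$ yields
$$|E_{aj}-\alpha_a\cdot g_j|\le\langle\xi_a,M_j\rangle.$$

Let $B-I$ have rows $\alpha_a$, and let $\xi=\sum_a\xi_a$. Summing over $a$,
$$|\hat g_j-Bg_j|\le\langle\xi,M_j\rangle,\qquad|B-I|\le\theta/16,\qquad|\xi|\le\theta/16.$$
Every $y\in\mathcal D$ has operator norm at most $\frac32$ and satisfies $|y\tilde z_j|\le2$. Hence, for $y\in\mathcal D$,
$$\big|\langle\hat M_j,y\rangle-\langle M_j,B^\top y\rangle\big|\le2\langle\xi,M_j\rangle,\tag{8}$$
$$|B^\top y-y|\le\theta/4,\qquad|B^{-\top}y-y|\le\theta/4.\tag{9}$$

*Step 2: the two bodies nearly coincide after this map.* Put
$$y'=y^*+2\xi/\theta,\qquad\psi(y)=(1-\theta)y+\theta y',\qquad\mathcal K'=B^\top\hat{\mathcal K}.$$
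Then $|y'-y^\circ|\le\frac14$ and
$$\theta\langle M_j,y'\rangle\ge2\langle\xi,M_j\rangle\ge0.\tag{10}$$
In particular, $y'\in\mathcal K$. Also,
$$|\psi(y)-y^\circ|\le\tfrac12-\tfrac\theta4\qquad(y\in\mathcal D).\tag{11}$$

Let $y\in\hat{\mathcal K}$. By (9) and (11), $\psi(B^\top y)\in\mathcal D$. By (8) and (10),
$$\langle M_j,\psi(B^\top y)\rangle\ge-2(1-\theta)\langle\xi,M_j\rangle+2\langle\xi,M_j\rangle\ge0.$$
Thus $\psi(\mathcal K')\subseteq\mathcal K$.

Conversely, let $y\in\mathcal K$ and $y''=B^{-\top}\psi(y)$. By (9) and (11), $y''\in\mathcal D$. By (8) and (10),
$$\langle\hat M_j,y''\rangle\ge\langle M_j,\psi(y)\rangle-2\langle\xi,M_j\rangle\ge0.$$
Thus $\psi(\mathcal K)\subseteq\mathcal K'$, so $\hat{\mathcal K}$ has positive volume. Convexity also gives $\psi(\mathcal K)\subseteq\mathcal K$.

The map $\psi$ multiplies volumes by $q=(1-\theta)^n\ge\frac{19}{20}$. We conclude that
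$$\operatorname{vol}\mathcal K'\le q^{-1}\operatorname{vol}\mathcal K,\qquad\operatorname{vol}(\mathcal K\setminus\mathcal K')\le(1-q)\operatorname{vol}\mathcal K.$$

*Step 3: the cut.* If $\hat y$ is the centroid of $\hat{\mathcal K}$, then $B^\top\hat y$ is the centroid of $\mathcal K'$. Since $\hat y\tilde z=0$, we have $B^\top\hat y\tilde z=0$. So the centroid of $\mathcal K'$ lies on the boundary of the half-space $\mathcal H=\{y:f\cdot(y\tilde z)\ge0\}$. Grünbaum's inequality gives
$$\operatorname{vol}(\mathcal K\cap\mathcal H)\le\Big(\frac{1-1/e}{q}+1-q\Big)\operatorname{vol}\mathcal K\le\tfrac34\operatorname{vol}\mathcal K.\qquad∎$$

### D. Proof of Theorem 3

Assume (3). We show by induction on the stages that (4) holds and that the algorithm never gives up. Condition (4) holds in stage 0 because $|\lambda^*|\le2$.

Consider a stage satisfying (4), and suppose it reaches step 3 with $k$ prices. By Lemma 3(b), the convex hull of $M_1,\dots,M_k$ is at distance at least $\eta$ from zero. So every $g_j$ is nonzero, and some matrix $y_0$ with $|y_0|=1$ satisfies $\langle M_j,y_0\rangle\ge\eta$ for all $j$.

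Since $|M_j|\le100$, the ball of radius $\eta/800$ about $y^*+y_0/8$ lies in $\mathcal K_k$. Hence
$$\operatorname{vol}\mathcal K_k\ge(\eta/400)^n\operatorname{vol}\mathcal D.$$
Lemma 4 therefore applies at this visit to step 3 and at all earlier visits in the stage. In particular, $\operatorname{vol}\hat{\mathcal K}_k>0$.

The first cut halves $\mathcal D$, because $z_1=0$. Each later cut is covered by Lemma 4 with $f=g_j$. Thus
$$\operatorname{vol}\mathcal K_k\le(3/4)^k\operatorname{vol}\mathcal D.$$
Comparing the two bounds gives $k\le4n\log(400/\eta)<\bar k$. The algorithm does not give up.

If the stage ends with menu $w$, Lemma 3(a) and (5) give
$$\ell(w)\le\frac{3r^2}{1024}+9\eta^2\le\frac{r^2}{256}.$$
Moreover,
$$\Big|\sum_jw_j\lambda_j-\lambda^*\Big|^2\le\sum_jw_j|\lambda_j-\lambda^*|^2\le c(w)\le\frac{r^2}{256}.$$
This is (4) for the next stage, whose radius is $r/2$.

By Lemma 2, the $J+1=O(L)$ stages have total loss $O(m^{12}L^5)$. The final menu loses at most $r_J^2/256\le1/T$ per slot. When (3) fails, every slot still has loss $O(1)$, and this event has probability at most $1/T$. ∎

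### E. Proofs of Theorem 1 and Corollary 1

We use Meyerson's rule [17] to choose reference targets. Let $\omega_t$ be the distance from $d_t$ to the nearest existing reference target, with $\omega_1=\infty$.

With probability $\min(1,\omega_t^2)$, make $d_t$ a new reference target and start a copy of Algorithm 1 for it, with horizon $T$. Serve slot $t$ using the copy of the nearest reference target.

The assignment of slots depends only on the targets and independent coin flips. Theorem 3 therefore applies to each copy, conditionally on those flips. The expected number of copies is
$$H=\mathbb E\sum_t\min(1,\omega_t^2).$$
A slot that starts no copy has $\omega_t<1$. Lemma 1 now gives
$$R\le O(m^{12}L^5)\,H+2H.$$

If there are at most $K$ distinct targets, at most $K$ copies are started. This proves (a).

For (b), let $\mathcal C$ attain $\Phi$, and put $a_t=\operatorname{dist}(d_t,\mathcal C)^2\le4$. Group the slots by their nearest point of $\mathcal C$, and by which of the intervals
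$$[0,1/T],\quad(1/T,2/T],\quad(2/T,4/T],\quad\dots$$
contains $a_t$. There are $O(L\,\#\mathcal C)$ groups.

Within a group, consider the slots up to and including the first one that starts a copy. The expected sum of $\min(1,\omega_t^2)$ over these slots is the probability that the group starts a copy, which is at most one.

If that first slot is $t'$, every later slot $t$ of the group has
$$\omega_t^2\le2a_t+2a_{t'}\le6a_t+2/T.$$
Thus $H=O(L\Phi)$, proving (b).

For Corollary 1, the realized average response is $S(\mu_t)+\zeta_t$. Conditionally on the past and on $\mu_t$, the vector $\zeta_t$ has mean zero and $\mathbb E|\zeta_t|^2\le1/N$. Hoeffding's lemma gives $\mathbb E\,e^{a\cdot\zeta_t}\le e^{|a|^2/(2N)}$. So $\zeta_t+\epsilon_t$ meets the noise condition of Theorem 3.

The expected user cost is still $U(\mu_t)$. By smoothness, the expected penalty increases by at most $\frac12\mathbb E|\zeta_t|^2$. This proves the first claim.

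For $b$-strongly convex users, $F$ is differentiable and $Q^*=S(\lambda^*)$. Also,
$$b\,|x_i(\lambda)-x_i(\lambda^*)|^2\le(x_i(\lambda)-x_i(\lambda^*))\cdot(\lambda-\lambda^*).$$
Bound each user's variance by its second moment about $x_i(\lambda^*)$. This gives
$$\mathbb E|\zeta_t|^2\le\frac{c'(\mu_t)}{bN}\le\frac{\ell(\mu_t)}{bN},$$
and the second claim follows. ∎

### F. Proof of Theorem 2

*Step 1: one scale carries the cost.* This step adapts the facility location radii of [18], [19]. Let
$$n(t,\rho)=\#\{t':|d_{t'}-d_t|\le\rho\}.$$
Let $\rho_t$ be the smallest $\rho\in\{1,\frac12,\frac14,\dots\}$ with $\rho^2n(t,\rho)\ge1$. Then $T^{-1/2}\le\rho_t\le1$.

Process the slots in nondecreasing order of $\rho_t$. Open a center at $d_t$ whenever no open center is within distance $2\rho_t$. The closed balls of radius $\rho_t$ about the opened centers are disjoint.

Every target $d_{t'}$ in such a ball has $\rho_{t'}\ge\rho_t$. Otherwise $\rho_{t'}\le\rho_t/2$, and an earlier center would lie within $2\rho_{t'}+\rho_t\le2\rho_t$ of $d_t$.

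Each ball therefore contributes at least one to $\sum_t\rho_t^2$, so this sum bounds the number of centers. The squared distances to the centers total at most $4\sum_t\rho_t^2$. Hence $\Phi\le5\sum_t\rho_t^2$.

There are at most $\log_2(2T)$ possible radii. For one of them, $\rho$, the set $\mathcal I=\{t:\rho_t=\rho\}$ satisfies
$$\rho^2\,\#\mathcal I\ge\frac{\Phi}{5\log_2(2T)},\qquad n(t,\rho/2)<4/\rho^2\quad(t\in\mathcal I).\tag{12}$$

*Step 2: a family of users.* Put $a_t=d_t/2$ and $h=\rho/(64m^{3/2})$. Partition price space into a grid of half-open cubes of side $8mh$, so that each has diameter $\rho/8$.

Call $t\in\mathcal I$ *good* if $a_t$ is at least $2h$ from the boundary of its cube. Under a uniform random shift of the grid, this has probability at least $\frac12$. Fix a shift for which at least half of $\mathcal I$ is good.

Let $q$ range over the cubes containing $a_t$ for some good $t$. Let $o_q$ be the center of $q$, and let its *core* $q^-$ consist of the points of $q$ at least $h$ from the boundary. Define
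$$\chi_q(\lambda)=\big(1-\operatorname{dist}(\lambda,q^-)^2/h^2\big)_+^2,\qquad\varphi_q(\lambda)=(\lambda-o_q)_1\,\chi_q(\lambda).$$

The gradient of the squared distance to a convex set is 2-Lipschitz. It follows that $|\nabla\chi_q|\le4/h$ and that $\nabla\chi_q$ is $12/h^2$-Lipschitz. Thus $|\nabla\varphi_q|\le17m$, and $\nabla\varphi_q$ is $56m/h$-Lipschitz.

Both $\varphi_q$ and its gradient vanish outside the interior of $q$. On the core, the gradient is the first unit vector $\mathbf e_1$.

Put $\alpha=h/(112m)$. For signs $\tau_q\in\{\pm1\}$, let
$$F_\tau(\lambda)=\max_{|x|\le1}\{\lambda\cdot x-\tfrac12|x|^2\}+\alpha\sum_q\tau_q\varphi_q(\lambda).$$
The first term equals $\frac12|\lambda|^2$ on the unit ball. The second is supported in $|\lambda|\le\frac58$, and its gradient is $\frac12$-Lipschitz with norm at most $\rho/100$.

So $F_\tau$ is convex, and $\frac12$-strongly convex on the unit ball. Its gradient is $\frac32$-Lipschitz, and $F_\tau(\lambda)-|\lambda|$ is bounded. Its conjugate is therefore a finite, lower semicontinuous, $\frac23$-strongly convex cost on the closed unit ball. A class with this cost has response $S=\nabla F_\tau$.

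The optimal price $\lambda_t^*$ solves $\nabla F_\tau(\lambda)+\lambda=d_t$. The first claim of Lemma 1, applied at $a_t$, gives $|\lambda_t^*-a_t|\le\rho/100$. For a good slot with $a_t\in q$, direct substitution gives
$$\lambda_t^*=a_t-\tau_q\alpha\,\mathbf e_1/2.\tag{13}$$

Since (1) is an equality here, the regret in slot $t$ is at least $W(\mu_t)$, with $W$ defined for $d^\circ=d_t$. For a unit vector $v$, put $f(s)=F_\tau(\lambda_t^*+sv)$. Then $W(\lambda_t^*+sv)=\int_0^s x f''(x)\,dx$. We have $f''\ge0$ almost everywhere, and $f''\ge\frac12$ almost everywhere on $[0,\frac14]$. Therefore
$$W(\lambda)\ge\tfrac14\min\{|\lambda-\lambda_t^*|,\tfrac14\}^2.\tag{14}$$

*Step 3: information is costly.* Call a slot *near* $q$ if $\operatorname{dist}(a_t,q)\le\rho/8$. By (12), fewer than $4/\rho^2$ slots are near $q$. In particular, the number $n_q$ of good slots with $a_t\in q$ is below $4/\rho^2$.

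Let $A_q$ be the total share assigned to prices in $q$ during slots that are not near $q$. In those slots, such prices are at least $\rho/10$ from $\lambda_t^*$. By (14), the regret $R_\tau$ under $\tau$ satisfies
$$R_\tau\ge\frac{\rho^2}{400}\sum_q\mathbb E_\tau A_q.\tag{15}$$

Let $\tau^q$ be $\tau$ with the sign $\tau_q$ reversed. This changes the mean reading in slot $t$ by at most $\rho/50$ times the share assigned to $q$. By the chain rule, the Kullback–Leibler divergence from the law of the history under $\tau$ to its law under $\tau^q$ satisfies
$$\mathrm{KL}\le\frac{4+\rho^2\,\mathbb E_\tau A_q}{5000}.$$
By Pinsker's inequality and $\sqrt x\le\frac14+x$, their total variation distance satisfies
$$\mathrm{TV}\le\tfrac12+10^{-4}\rho^2\,\mathbb E_\tau A_q.$$

*Step 4: averaging.* We finish with Assouad's argument. For a good slot with $a_t\in q$, let $Y_t\in[0,1]$ be the share assigned to prices whose first coordinate is at least that of $a_t$.

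By (13) and (14), the regret in this slot is at least $\alpha^2Y_t/16$ if $\tau_q=1$. It is at least $\alpha^2(1-Y_t)/16$ if $\tau_q=-1$. The expected regrets of this slot under $\tau$ and $\tau^q$ thus sum to at least $\alpha^2(1-\mathrm{TV})/16$.

Let a bar denote the average over uniform $\tau$. Summing over good slots, and then using $n_q<4/\rho^2$ and (15), gives
$$\bar R\ge\frac{\alpha^2}{32}\sum_qn_q\Big(\frac12-10^{-4}\rho^2\,\overline{\mathbb EA_q}\Big)\ge\frac{\alpha^2\,\#\mathcal I}{128}-\frac{\alpha^2}{200\rho^2}\,\bar R.$$
As $\alpha\le\rho$, some $\tau$ has $R_\tau\ge\alpha^2\#\mathcal I/256$. Finally, $\alpha=\rho/(7168\,m^{5/2})$, and (12) completes the proof. ∎
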